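\documentclass[12pt,a4paper]{amsart}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,dsfont}
\usepackage[breaklinks]{hyperref}
\allowdisplaybreaks

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\wt}{wt}
\newcommand{\R}{\mathds{R}}
\newcommand{\C}{\mathds{C}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ot}{\otimes}
\newcommand{\eps}{\varepsilon}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newcommand{\code}[1]{(\!(#1)\!)}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
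\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{question*}{Question}
\newtheorem{result}{Result}
\renewcommand{\theresult}{\Alph{result}}

\begin{document}

\title[An exact SDP hierarchy for quantum codes]
{A strengthened SDP hierarchy that decides the existence of quantum codes at level $2Kq^n+1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Anglès Munné, Nemec, and Huber proved that a qubit code with given parameters exists precisely when all of the infinitely many levels of a semidefinite programming (SDP) hierarchy are feasible.
We strengthen the hierarchy by stationarity constraints, after which one explicit level suffices:
for every local dimension $q$, an $\code{n,K,\delta}_q$ code exists if and only if level $2Kq^n+1$ is feasible.
For qubits, each level is at least as strong as the same level of the original hierarchy.
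The new constraints contain a small parameter, but every level is equivalent to a single SDP with integer data.
For a fixed level, this SDP has size polynomial in $n$, $\log q$, and $\log K$.
For an arbitrary finite set of errors on $\C^D$, the strengthened hierarchy is exact at level $2KD+1$.
In that generality, and for each fixed $K\geq 2$, we show that the level it needs does grow linearly with $D$.
\end{abstract}

\maketitle

\section{Introduction}

A quantum code protects information by storing it in a subspace on which the action of noise can be undone.
The subspace is the image of an isometry $V$ from $\C^K$ into the space $(\C^q)^{\ot n}$ of $n$ systems with $q$ levels each.
By the theorem of Knill and Laflamme~\cite{KL}, it has distance at least $\delta$ exactly when $V^\dag EV$ is a multiple of the identity for every operator $E$ that acts on fewer than $\delta$ systems.
One then speaks of an $\code{n,K,\delta}_q$ code.

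Which parameters can occur is a basic problem, for quantum as for classical codes.
In the classical case, the Lasserre hierarchy of semidefinite programs (SDPs)~\cite{Lasserre} interpolates between tractable bounds and the exact answer.
Each fixed level reduces by symmetry to a size polynomial in $n$, and level $q^n$ is exact.
In the quantum case the standard tool is linear programming over weight enumerators~\cite{SL,RainsW,RainsS}.
Anglès Munné, Nemec, and Huber~\cite{MNH} went beyond it with an SDP hierarchy built on state polynomials~\cite{KMVW}.
Their main theorem states that feasibility of all levels is equivalent to the existence of an $\code{n,K,\delta}_2$ code.
An intermediate level has since improved many entries of the code tables~\cite{MH}.

That theorem rests on a limit.
It names no level by which a non-existent code is refuted, and so it draws no conclusion from finitely many feasible levels.
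General degree bounds from real algebra are far too large to match the classical picture.
The bound of Lombardi, Perrucci, and Roy~\cite{LPR} is a tower of five exponentials in the number of variables, and any bound that covers all polynomial systems is at least exponential in that number~\cite{GV}.
For quantum codes the number of variables is already exponential in $n$.

In this paper we construct a stronger hierarchy that is exact at level $2Kq^n+1$, for every $q$ [Result~\ref{res:A}, Section~\ref{sec:exact}].
This level is linear in the number of entries of $V$.
The idea is to ask for a critical point of a slightly perturbed Knill-Laflamme defect.
A code always gives rise to such a point, and the equations for critical points force a large enough moment matrix to come from a probability measure.
The device goes back to Hanzon and Jibetean~\cite{HJ} and to Jibetean and Laurent~\cite{JL}, who used it to approximate the infimum of a polynomial.

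We then show that exactness costs nothing in strength at the low levels.
For qubits, level $\ell$ implies level $\ell$ of Ref.~\cite{MNH}, although the Knill-Laflamme conditions are no longer imposed as equations [Result~\ref{res:B}, Section~\ref{sec:compare}].
The perturbation also respects the symmetries of the Hamming space.
Hence each fixed level has size polynomial in $n$ [Result~\ref{res:C}, Section~\ref{sec:sym}], and both features of the classical hierarchy carry over to general quantum codes.

Finally, the construction applies to any finite set of errors on $\C^D$, where it is exact at level $2KD+1$.
For each fixed $K\geq2$ there are error sets on which it needs a level proportional to $D$ [Result~\ref{res:D}, Section~\ref{sec:lower}].

Our results are structural, and we derive no new entries for the code tables.
We also do not claim that the unmodified hierarchy of Ref.~\cite{MNH} is exact at the level stated above.

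\section{Contributions}

Throughout, $q\geq 2$ is any integer and $1\leq\delta\leq n+1$.
Codes may be non-additive and impure, except that codes with $K=1$ are pure by the usual convention.
We address the following.

\begin{question*}
Can a complete SDP hierarchy for quantum codes be stopped at an explicit level that is polynomial in the dimension of the Hilbert space?
\end{question*}

The hierarchy we use is given in Definition~\ref{def:level}.
Its level $\ell$ is a program $\SDP_\ell(\eps)$, which is required to be feasible for all small $\eps>0$.

\begin{result}\label{res:A}
An $\code{n,K,\delta}_q$ code exists if and only if level $2Kq^n+1$ is feasible.
It suffices to test one explicit rational value of $\eps$.
More generally, level $2KD+1$ decides whether a given finite set of errors on $\C^D$ is detected by some code of dimension $K$.
\end{result}

This is Theorem~\ref{thm:exact} in Section~\ref{sec:exact}.
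It follows that the non-existence of an $\code{n,K,\delta}_q$ code always has a rational certificate of degree at most $8Kq^n+4$ [Corollary~\ref{cor:cert}].
The next two results concern the lower levels.

\begin{result}\label{res:B}
For $q=2$ and every $\ell\geq1$, feasibility of level $\ell$ implies feasibility of level $\ell$ of the hierarchy in Ref.~\cite{MNH}.
Level one already implies the linear programming bounds, including the shadow inequalities.
\end{result}

\begin{result}\label{res:C}
For fixed $\ell$, level $\ell$ for $\code{n,K,\delta}_q$ codes is equivalent to one SDP with integer data, which can be written down in time polynomial in $n$, $\log q$, and $\log K$.
\end{result}

These are Theorem~\ref{thm:compare} in Section~\ref{sec:compare} and Theorem~\ref{thm:size} in Section~\ref{sec:sym}.
The last result shows that the general statement in Result~\ref{res:A} has the right order for fixed $K\geq 2$.

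\begin{result}\label{res:D}
Let $K\geq2$ divide $D$.
There is a set of errors on $\C^D$ that no code of dimension $K$ detects, while all levels $\ell\leq(D/K-2)/4$ are feasible.
\end{result}

This is Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.
The errors used there are not defined by a minimum distance.

\subsection{Proof sketch: exactness}

Result~\ref{res:A} combines four steps.
\begin{itemize}
\item[A.] Codes are the zeros of a quartic sum of squares $f$ in the $N=2Kq^n$ real coordinates of $V$.

\item[B.] If a code exists, then a minimizer of $f+\frac{\eps}{4}\sum_i x_i^4$ satisfies $f\leq K\eps$ and the $N$ equations $\partial_i f+\eps x_i^3=0$. We impose these conditions on a moment matrix.

\item[C.] Every monomial of degree $2N+1$ contains a cube. For all but finitely many $\eps$, the equations reduce all these monomials to lower degree. The moment matrix is then flat and yields a point with $f\leq K\eps$.

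\item[D.] The minimum of $f$ is either zero or at least an explicit number. For $\eps$ below an explicit threshold, this point therefore proves that a code exists.
\end{itemize}

\subsection{Proof sketch: strength, size, and lower bound}

\begin{itemize}
\item[A.] Euler's identity turns the stationarity equations into bounds on all moments, so one can let $\eps\to0$. The same identity shows that the limit satisfies the Knill-Laflamme equations up to the top degree. This gives Result~\ref{res:B} with no loss in the level.

\item[B.] The program is invariant under permutations of the systems, of the local basis vectors, and of the codewords. This leaves polynomially many orbits of moments. A chain of $2\times2$ blocks then replaces the parameter $\eps$, which gives Result~\ref{res:C}.

\item[C.] For Result~\ref{res:D} we encode the false statement that an odd number of signs sums to zero. The known pseudo-solution of this problem becomes stationary after a rescaling.
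\end{itemize}

\section{Key concepts}

\subsection{Quantum error-correcting codes}

Let $\FF$ be a finite list of complex $D\times D$ matrices.
A \emph{code of dimension $K$ for $\FF$} is a matrix $V\in\C^{D\times K}$ with
\begin{equation}\label{eq:KL}
V^\dag V=\one\,,\qquad V^\dag EV=c_E\one\quad\text{for all }E\in\FF\,,
\end{equation}
for some $c_E\in\C$.
We also say that $V$ detects $\FF$.
The code is \emph{pure} if $c_E=\tr(E)/D$ for all $E\in\FF$.
Correcting a channel with Kraus operators $E_a$ amounts to detecting the list of products $E_a^\dag E_b$~\cite{KL}.

For $\code{n,K,\delta}_q$ codes we take $D=q^n$ and
\begin{equation}\label{eq:list}
\FF=\big\{\kb{u}{w}_T\ot\one_{T^c}\;:\;T\subseteq[n],\ |T|=\delta-1,\ u,w\in[q]^T\big\}\,.
\end{equation}
These $0/1$ matrices span the same space as the operators that act on fewer than $\delta$ systems.

\subsection{Quantum weight enumerators}

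Let $q=2$, let $\EE_n$ be the set of Pauli strings, and let $\wt(E)$ count the non-identity factors of $E$.
For a Hermitian matrix $\varrho$ put $\tilde\varrho=Y^{\ot n}\bar\varrho\, Y^{\ot n}$ and
\begin{equation}
A_j=\sum_{\wt(E)=j}\tr(E\varrho)^2\,,\quad
B_j=\sum_{\wt(E)=j}\tr(E\varrho E\varrho)\,,\quad
S_j=\sum_{\wt(E)=j}\tr(E\varrho E\tilde\varrho)\,.
\end{equation}
Let $\mathsf K_j(i)$ be the coefficient of $z^j$ in $(1+3z)^{n-i}(1-z)^i$.
For every Hermitian $\varrho$ one has~\cite{SL,RainsW,RainsS}
\begin{equation}\label{eq:MW}
B_j=2^{-n}\sum_i\mathsf K_j(i)A_i\,,\qquad S_j=2^{-n}\sum_i(-1)^i\mathsf K_j(i)A_i\,.
\end{equation}
The \emph{linear programming bounds} ask for numbers that satisfy Eq.~\eqref{eq:MW} together with $A_0=1$, $A_j\geq0$, $S_j\geq 0$, and $KB_j\geq A_j$, the last with equality for $j<\delta$.
For pure codes one adds $A_j=0$ for $0<j<\delta$.

\subsection{The state polynomial hierarchy}\label{sec:MNH}

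We restate the hierarchy of Ref.~\cite{MNH} in terms of a linear functional.
Take a commuting real symbol $\av{E}$ for each $E\in\EE_n\setminus\{\one\}$, set $\av{\one}=1$, and extend $\av{\cdot}$ linearly over the polynomials in these symbols.
Put $\hat\varrho=2^{-n}\sum_{E\in\EE_n}\av{E}E$.
Level $\ell$ asks for a linear functional $\Lambda$ on the polynomials of degree at most $2\ell$ in the symbols, with $\Lambda(1)=1$ and the following properties.
\begin{itemize}
\item[(a)] $\Lambda(\av{P^\dag P})\geq0$ for all $P=p_0\one+\sum_{E\neq\one}p_EE$ with complex polynomials of degrees $\deg p_0\leq\ell$ and $\deg p_E\leq\ell-1$.
\item[(b)] $\Lambda\big(KB_j(\hat\varrho)-A_j(\hat\varrho)\big)=0$ for $0\leq j<\delta$.
\item[(c)] $\Lambda(\tr\hat\varrho^{\,m})=K^{1-m}$ for $2\leq m\leq2\ell$.
\end{itemize}
For pure codes we add $\Lambda(A_j(\hat\varrho))=0$ for $0<j<\delta$.
Modulo the Pauli relations, the expressions $P$ in (a) are the state polynomials of degree at most $\ell$.
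So (a) says that the moment matrix of Ref.~\cite{MNH} is positive semidefinite.
That paper expands the polynomials in (b) and (c) by Eq.~\eqref{eq:MW} and by the swap trick.

\subsection{Moment matrices}

Write $\R[x]_s$ for the polynomials of degree at most $s$ in $x=(x_1,\dots,x_N)$.
A linear functional $L$ on $\R[x]_{2s}$ has the moment matrix $M_s(L)=(L(x^{\alpha+\beta}))_{|\alpha|,|\beta|\leq s}$.
If $M_s(L)\succeq0$, then the Cauchy-Schwarz inequality $L(pp')^2\leq L(p^2)L(p'^2)$ holds for $p,p'\in\R[x]_s$.
We use two known theorems.

\begin{theorem}[Curto and Fialkow~\cite{CF}; see also~\cite{LaurentSurvey}]\label{thm:flat}
If $L(1)=1$, $M_s(L)\succeq0$, and $\rank M_s(L)=\rank M_{s-1}(L)$, then on $\R[x]_{2s}$ the functional $L$ is a convex combination of evaluations at finitely many points of $\R^N$.
\end{theorem}

\begin{theorem}[Grigoriev~\cite{Grigoriev}, Laurent~\cite{LaurentCut}]\label{thm:GL}
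Let $r$ be odd.
There is a linear functional $\Lambda$ on $\R[y_1,\dots,y_r]_{r-1}$ with $\Lambda(1)=1$ and $M_{(r-1)/2}(\Lambda)\succeq0$ that vanishes on all multiples of degree at most $r-1$ of the polynomials $y_i^2-1$ and $y_1+\dots+y_r$.
\end{theorem}

\subsection{Quantifier elimination}

The following special case of a standard bound is needed only in Section~\ref{sec:param}.

\begin{theorem}[{\cite[Theorem 14.16]{BPR}}]\label{thm:QE}
Let $\Psi(y,\eps)$ be a system of equations and inequalities of degree at most two in $y\in\R^r$ and $\eps\in\R$, with integer coefficients of bit length at most $\tau$.
Then $\exists y\,\Psi(y,\eps)$ is equivalent to a Boolean combination of sign conditions on polynomials in $\eps$ whose coefficients are integers of bit length $\tau2^{O(r)}$.
\end{theorem}

\section{Exact SDP hierarchy for quantum codes}\label{sec:exact}

In this section $\FF$ is an arbitrary finite list of $D\times D$ matrices.

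\subsection{Knill-Laflamme conditions}

Let $x\in\R^N$, with $N=2KD$, collect the real and imaginary parts of the entries of $V\in\C^{D\times K}$.
Then $|x|^2=\tr(V^\dag V)$.
Write $C_E=V^\dag EV$ and let $\|\cdot\|$ be the Hilbert-Schmidt norm.
The \emph{defect} of $V$ is
\begin{equation}\label{eq:f}
f(x)=\|V^\dag V-\one\|^2+\sum_{E\in\FF}\big\|KC_E-\tr(C_E)\one\big\|^2\,.
\end{equation}
If pure codes are sought, as for $\code{n,1,\delta}_q$ codes, we add to $f$ the term
\begin{equation}\label{eq:pure}
\sum_{E\in\FF}\big|D\tr(C_E)-|x|^2\tr(E)\big|^2\,.
\end{equation}
Sections~\ref{sec:exact} to~\ref{sec:sym} cover both cases.
By Eq.~\eqref{eq:KL}, the codes sought are exactly the real zeros of $f$.

Taking real and imaginary parts of all entries gives $f=\sum_jh_j^2$ with real quadratic polynomials $h_j$.
The polynomial $|x|^2-K$ is a sum of $K$ of the $h_j$.
Since
$\|V^\dag V\|^2=\|V^\dag V-|x|^2\one/K\|^2+|x|^4/K$,
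we can also write
\begin{equation}\label{eq:split}
f=\sigma+\frac{|x|^4}{K}-2|x|^2+K\,,
\end{equation}
where $\sigma$ is a sum of squares of quadratic forms.
In particular $f\to\infty$ as $|x|\to\infty$.
So the minimum $\mu=\min f$ is attained, and a code exists if and only if $\mu=0$.
If the matrices in $\FF$ have Gaussian integer entries, then $f$ has integer coefficients.

\subsection{Stationarity constraints}

For $\eps>0$ define
\begin{equation}
F_\eps=f+\frac\eps4\sum_{i=1}^Nx_i^4\,,\qquad g_i=\partial_iF_\eps=\partial_if+\eps x_i^3\,.
\end{equation}
Euler's identity for homogeneous polynomials and Eq.~\eqref{eq:split} give
\begin{align}
\sum_ix_ig_i&=4\sigma+\frac{4|x|^4}{K}-4|x|^2+\eps\sum_ix_i^4\label{eq:euler1}\\
&=4f+4\big(|x|^2-K\big)+\eps\sum_ix_i^4\,.\label{eq:euler2}
\end{align}

For $\ell\geq1$, let $\SDP_\ell(\eps)$ be the following program in the values of a linear functional $L$ on $\R[x]_{4\ell}$:
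\begin{align}
\text{find}\quad&L\text{ with }L(1)=1\nonumber\\
\text{subject to}\quad&M_{2\ell}(L)\succeq0\,,\label{eq:psd}\\
&L(p\,g_i)=0\qquad\text{for all }i\in[N],\ p\in\R[x]_{4\ell-3}\,,\label{eq:stat}\\
&L(f)\leq K\eps\,.\label{eq:small}
\end{align}
The code state $\varrho=VV^\dag/K$ is quadratic in $x$.
So degree $4\ell$ in $x$ corresponds to degree $2\ell$ in $\varrho$, and our levels are counted as in Section~\ref{sec:MNH}.

\begin{definition}\label{def:level}
Level $\ell$ is feasible if $\SDP_\ell(\eps)$ is feasible for all sufficiently small $\eps>0$.
\end{definition}

Restricting $L$ shows that feasibility of level $\ell+1$ implies that of level $\ell$.

\begin{lemma}\label{lem:sound}
If a code exists, then $\SDP_\ell(\eps)$ is feasible for all $\ell\geq1$ and $\eps>0$.
\end{lemma}

\begin{proof}
The coordinates $x^*$ of a code satisfy $|x^*_i|\leq1$ and $|x^*|^2=K$.
Hence $F_\eps(x^*)\leq K\eps$.
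Let $x_\eps$ be a global minimizer of $F_\eps$.
Then $g_i(x_\eps)=0$ for all $i$, and $f(x_\eps)\leq F_\eps(x_\eps)\leq K\eps$.
So evaluation at $x_\eps$ is a solution.
\end{proof}

The stationarity constraints bound all moments, uniformly in $\eps$.

\begin{lemma}\label{lem:bounded}
If $L$ satisfies Eqs.~\eqref{eq:psd} and~\eqref{eq:stat}, then $|L(x^\alpha)|\leq K^{|\alpha|/2}L(1)$ for all $|\alpha|\leq4\ell$.
\end{lemma}

\begin{proof}
Put $a_j=L(|x|^{2j})\geq0$ for $0\leq j\leq2\ell$.
For $1\leq j\leq2\ell-1$, multiply Eq.~\eqref{eq:euler1} by $|x|^{2j-2}$ and apply $L$.
The left side vanishes, because $x_i|x|^{2j-2}$ has degree at most $4\ell-3$.
On the right, the terms with $\sigma$ and $\eps$ are sums of squares.
Thus $a_{j+1}\leq Ka_j$.
Moreover $a_1^2\leq a_0a_2\leq Ka_0a_1$, so that $a_1\leq Ka_0$.
It follows that $L(x^{2\beta})\leq a_{|\beta|}\leq K^{|\beta|}L(1)$ for $|\beta|\leq2\ell$.
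The Cauchy-Schwarz inequality gives the claim.
\end{proof}

\subsection{Flatness}

If a monomial $x^\alpha$ is divisible by the cube of a variable, fix one such variable $x_i$ and set
\begin{equation}\label{eq:rel}
r_\alpha=\frac{x^\alpha}{x_i^3}\,g_i=\eps x^\alpha+\frac{x^\alpha}{x_i^3}\,\partial_if\,.
\end{equation}
This polynomial has degree at most $|\alpha|$.
The monomials that are not divisible by a cube have degree at most $2N$.

\begin{lemma}\label{lem:flat}
Let $\ell\geq N+1$.
For all $\eps>0$ outside a finite set, every solution of $\SDP_\ell(\eps)$ agrees on $\R[x]_{4N+2}$ with a convex combination of evaluations at real points.
In particular, feasibility then implies $\mu\leq K\eps$.
If $f$ has integer coefficients, no rational $\eps\in(0,1)$ is excluded.
\end{lemma}

\begin{proof}
Let $s=2N+1$.
Then $r_\alpha$ is defined whenever $|\alpha|=s$.
The parts of degree $s$ of these polynomials have a square coefficient matrix $\eps\one+W$, where $W$ does not depend on $\eps$.
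Exclude the finitely many roots of $\det(\eps\one+W)$.
If $f$ has integer coefficients, this determinant is a monic integer polynomial in $\eps$, and its rational roots are integers.

For every other $\eps$, each monomial of degree $s$ is a linear combination of the $r_\alpha$ with $|\alpha|=s$, plus a polynomial of degree less than $s$.
Since $2s\leq4\ell$, Eq.~\eqref{eq:stat} gives $L(r_\alpha p)=0$ for all $p\in\R[x]_s$.
So the $r_\alpha$ lie in the kernel of $M_s(L)$, and $\rank M_s(L)=\rank M_{s-1}(L)$.
Theorem~\ref{thm:flat} gives the first claim.
It follows that $\mu\leq L(f)\leq K\eps$.
\end{proof}

No assumption on the complex zeros of the $h_j$ enters here.
They may form a singular variety of positive dimension, whether or not a code exists.

\subsection{A gap for the defect}

Let $\|p\|_1$ be the sum of the absolute values of the coefficients of a polynomial $p$.
Bounds of the following kind are known~\cite{JPT}.
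We include a short proof with explicit constants, in the style of Canny's generalized characteristic polynomial~\cite{Canny}.

\begin{lemma}\label{lem:gap}
Suppose that $f$ has integer coefficients, and let $\gamma=(4\|f\|_1+1)^{-2^{3N+4}}$.
Then $\mu=0$ or $\mu\geq\gamma$.
\end{lemma}

\begin{proof}
Let $t$ be a further parameter.
To each monomial $x^\alpha$ of degree at most $2N+4$ assign the polynomial $r_\alpha$ if $x^\alpha$ is divisible by a cube, and $x^\alpha(f-t)$ otherwise.
All these polynomials have degree at most $2N+4$ in $x$.
Their coefficients form a square matrix $W'+\eps J-t(\one-J)$ of size $\binom{3N+4}{N}\leq2^{3N+4}$, where $W'$ is an integer matrix and $J$ is a diagonal $0/1$ matrix.

Let $R(\eps,t)$ be its determinant.
This integer polynomial is nonzero, since the coefficient of $\eps^{\rank J}t^{\rank(\one-J)}$ is $\pm1$.
In each row, the norms $\|\cdot\|_1$ of the entries sum to at most $4\|f\|_1+1$.
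Hence $\|R\|_1\leq1/\gamma$.

Let $x_\eps$ minimize $F_\eps$.
For $t=f(x_\eps)$ the nonzero vector $(x_\eps^\alpha)_\alpha$ lies in the kernel of the matrix, so $R(\eps,f(x_\eps))=0$.
Comparison with a minimizer of $f$ gives $\mu\leq f(x_\eps)\leq\mu+O(\eps)$.
Write $R=\sum_{j\geq j_0}\eps^jR_j(t)$ with $R_{j_0}\neq0$.
Dividing by $\eps^{j_0}$ and letting $\eps\to0$ shows that $R_{j_0}(\mu)=0$.

Suppose that $0<\mu<1$.
After removing a power of $t$ from $R_{j_0}$ we obtain a relation $\sum_kb_k\mu^k=0$ with integers $b_k$ and $b_0\neq0$.
Therefore $1\leq|b_0|\leq\mu\sum_{k\geq1}|b_k|\leq\mu/\gamma$.
\end{proof}

\subsection{Exactness at an explicit level}

\begin{theorem}\label{thm:exact}
Let $\FF$ be a finite list of complex $D\times D$ matrices and let $\ell\geq2KD+1$.
The following are equivalent:
\begin{itemize}
\item[(i)] There is a code of dimension $K$ for $\FF$.
\item[(ii)] Level $\ell$ is feasible.
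\end{itemize}
If the matrices in $\FF$ have Gaussian integer entries, these are also equivalent to:
\begin{itemize}
\item[(iii)] $\SDP_\ell(\eps_0)$ is feasible, where $\eps_0=\frac1{2K}(4\|f\|_1+1)^{-2^{6KD+4}}$.
\end{itemize}
The same holds for pure codes if $f$ includes the term~\eqref{eq:pure}.
In particular, an $\code{n,K,\delta}_q$ code exists if and only if level $2Kq^n+1$ is feasible.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sound}, (i) implies (ii) and (iii).
If (ii) holds, Lemma~\ref{lem:flat} gives $\mu\leq K\eps$ for arbitrarily small $\eps$, and so $\mu=0$.
If (iii) holds, Lemma~\ref{lem:flat} applies to the rational number $\eps_0\in(0,1)$ and gives $\mu\leq\gamma/2$.
Then $\mu=0$ by Lemma~\ref{lem:gap}.
In both cases a code exists.
The last statement is the case of the list~\eqref{eq:list}.
\end{proof}

\begin{remark}
For the list~\eqref{eq:list} one has $\|f\|_1=N^{O(1)}$, since it consists of at most $D^3$ matrices with entries $0$ and $1$.
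At $\ell=N+1$ the program in (iii) has $\binom{5N+4}{N}$ variables.
Its whole encoding, with $\eps_0$ written in binary, has length $2^{O(Kq^n)}$.
\end{remark}

\subsection{Infeasibility certificates}

Exact certificates for particular parameters were obtained in Ref.~\cite{MH} by rounding numerical solutions.
In our hierarchy a rational certificate of bounded degree always exists.

\begin{corollary}\label{cor:cert}
Let the matrices in $\FF$ have Gaussian integer entries, let $\ell=2KD+1$, and let $\eps=\eps_0$.
Let $v$ be the vector of monomials of degree at most $2\ell$.
There is no code of dimension $K$ for $\FF$ if and only if
\begin{equation}\label{eq:cert}
f-K\eps=v^TQv+\sum_ip_ig_i
\end{equation}
for a rational matrix $Q\succ0$ and rational polynomials $p_i$ of degree at most $4\ell-3$.
\end{corollary}

\begin{proof}
Eq.~\eqref{eq:cert} gives $f>K\eps$ at all real critical points of $F_\eps$.
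By the proof of Lemma~\ref{lem:sound}, this excludes a code.

Conversely, let $\mathcal C\subseteq\R[x]_{4\ell}$ be the convex cone of all right-hand sides of Eq.~\eqref{eq:cert} with real $Q\succeq0$ and real $p_i$.
Its dual cone consists of the functionals that satisfy Eqs.~\eqref{eq:psd} and~\eqref{eq:stat}.
By Lemma~\ref{lem:bounded}, each nonzero such $L$ has $L(1)>0$.
If there is no code, Theorem~\ref{thm:exact} then shows that $L(f-K\eps)>0$.
So $f-K\eps$ lies in the interior of $\mathcal C$.
Relative interiors of convex sets commute with linear maps, and thus Eq.~\eqref{eq:cert} has a real solution with $Q\succ0$.
It is a linear system with rational coefficients, so its rational solutions are dense among the real ones.
\end{proof}

\section{Comparison with the state polynomial hierarchy}\label{sec:compare}

The program $\SDP_\ell(\eps)$ contains the code conditions only through the stationarity equations and the single inequality~\eqref{eq:small}.
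We first show that this is enough to recover them in all degrees.

\subsection{Recovering the Knill-Laflamme equations}

Let $\II$ be the span of the polynomials $h_jp$ with $p\in\R[x]_{4\ell-2}$.

\begin{proposition}\label{prop:limit}
If level $\ell$ is feasible, then there is a functional $L_0$ on $\R[x]_{4\ell}$ with $L_0(1)=1$ and $M_{2\ell}(L_0)\succeq0$ that vanishes on $\II$.
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:bounded}, solutions of $\SDP_\ell(\eps)$ converge to a functional $L_0$ along some sequence $\eps\to0$.
It satisfies $L_0(1)=1$ and Eqs.~\eqref{eq:psd}--\eqref{eq:small} with $\eps=0$.
We show by induction on $r=0,\dots,2\ell-2$ that
\begin{equation}\label{eq:ind}
L_0(fp^2)=0\qquad\text{for all }p\in\R[x]_r\,.
\end{equation}
Eq.~\eqref{eq:ind} forces $L_0((h_jp)^2)=0$ for all $j$.
By the Cauchy-Schwarz inequality it therefore implies
\begin{equation}\label{eq:ind2}
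L_0(h_jp)=0\qquad\text{for all }j\text{ and all }p\in\R[x]_{2\ell+r}\,.
\end{equation}

The case $r=0$ follows from Eq.~\eqref{eq:small}.
Let $r\geq1$ and $p\in\R[x]_r$.
Multiply Eq.~\eqref{eq:euler2}, with $\eps=0$, by $p^2$.
As $\deg(x_ip^2)\leq4\ell-3$, we obtain
\[
L_0(fp^2)=-L_0\big((|x|^2-K)p^2\big)\,.
\]
Here $|x|^2-K$ is a sum of some of the $h_j$, and $\deg p^2\leq2\ell+r-1$.
So the right side vanishes by Eq.~\eqref{eq:ind2} for $r-1$.
This completes the induction.
For $r=2\ell-2$, Eq.~\eqref{eq:ind2} says that $L_0$ vanishes on $\II$.
\end{proof}

\subsection{Level-by-level comparison}

\begin{theorem}\label{thm:compare}
Let $\ell\geq1$ and suppose that level $\ell$ is feasible for the parameters $\code{n,K,\delta}_2$.
Then level $\ell$ of the state polynomial hierarchy is feasible, and so are the linear programming bounds.
\end{theorem}

\begin{proof}
Take $L_0$ from Proposition~\ref{prop:limit}.
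Extend $L_0$ and $\II$ complex linearly, and write $\equiv$ for equality modulo $\II$.
Put $\varrho=VV^\dag/K$.
Define $\Lambda$ by substituting $\av{E}\mapsto\tr(E\varrho)$ for $E\neq\one$ and then applying $L_0$.
Clearly $\Lambda(1)=1$.

The substitution sends $\hat\varrho$ to $\varrho+2^{-n}(1-\tr\varrho)\one$, where $1-\tr\varrho=(K-|x|^2)/K$.
Modulo $\II$, it thus sends a polynomial of degree at most $2\ell$ in the entries of $\hat\varrho$ to the same polynomial in the entries of $\varrho$.
We check the conditions of Section~\ref{sec:MNH}.

\smallskip\noindent
(a) Write $P=p_0\one+X$ with $X=\sum_{E\neq\one}p_EE$. Then
\[
\av{P^\dag P}=|p_0+\av{X}|^2+\av{X^\dag X}-|\av{X}|^2\,.
\]
After the substitution, view $\psi=V/\sqrt K$ and $\phi=X\psi$ as vectors with $KD$ polynomial entries.
These have degree $1$ and degree at most $2\ell-1$, respectively.
Then $\av{X}$ becomes $\psi^\dag\phi$, and $\av{X^\dag X}$ becomes a polynomial congruent to $\|\phi\|^2\equiv\|\psi\|^2\|\phi\|^2$.
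By Lagrange's identity, the image of $\av{P^\dag P}$ is congruent to
\[
|p_0+\psi^\dag\phi|^2+\sum_{a<b}|\psi_a\phi_b-\psi_b\phi_a|^2\,.
\]
This is a sum of squares of real polynomials of degree at most $2\ell$, so $L_0$ is non-negative on it.

\smallskip\noindent
(b) With $C_E=V^\dag EV$ we have
\begin{equation}\label{eq:KBA}
KB_j(\varrho)-A_j(\varrho)=K^{-3}\sum_{\wt(E)=j}\big\|KC_E-\tr(C_E)\one\big\|^2\,.
\end{equation}
For $j<\delta$, each $E$ in the sum lies in the span of $\FF$.
The entries of $KC_E-\tr(C_E)\one$ are then linear combinations of the polynomials $h_i$, and the right side lies in $\II$.
In the pure case, the term~\eqref{eq:pure} shows in the same way that $A_j(\varrho)\equiv0$ for $0<j<\delta$.

\smallskip\noindent
(c) For $m\leq2\ell$ we have $\tr\varrho^m-K^{1-m}=K^{-m}\tr\big((V^\dag V)^m-\one\big)\equiv0$.

\smallskip
For the linear programming bounds, apply $L_0$ to the quartic polynomials $A_j(\varrho)$, $B_j(\varrho)$, and $S_j(\varrho)$.
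The resulting numbers satisfy Eq.~\eqref{eq:MW}, the normalization $A_0=1$, and the equalities shown in (b).
The inequalities hold because $A_j(\varrho)$, the polynomial~\eqref{eq:KBA}, and
\[
S_j(\varrho)=K^{-2}\sum_{\wt(E)=j}\big\|V^\dag EY^{\ot n}\bar V\big\|^2
\]
are sums of squares of quadratic polynomials.
\end{proof}

The converse implication can fail.

\begin{example}
Consider the parameters $\code{4,1,3}_2$.
The equalities in the linear programming bounds have the unique solution $(A_0,\dots,A_4)=(1,0,0,12,3)$, and it has $S_0<0$; see also Ref.~\cite{MNH}.
By Theorem~\ref{thm:compare}, our first level is infeasible.

The first level of the state polynomial hierarchy is feasible.
For $E,F\neq\one$ put $\Lambda(\av E)=0$, $\Lambda(\av E^2)=a_E$, and $\Lambda(\av E\av F)=0$ if $E\neq F$.
Take $a_E=1/9$ in weight three, $a_E=1/27$ in weight four, and $a_E=0$ otherwise.
This reproduces the enumerator above, which gives (b), (c), and purity.
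Condition (a) reduces to $\left(\begin{smallmatrix}a_E&a_E\\a_E&1\end{smallmatrix}\right)\succeq0$ for all $E\neq\one$, which holds.
\end{example}

\section{Symmetry-reduced programs}\label{sec:sym}

In this section $\FF$ is the list~\eqref{eq:list} and $\ell$ is fixed.
``Polynomial time'' refers to $n$, $\log q$, and $\log K$.

\subsection{Orbits}

The variables $x_i$ are indexed by $[q]^n\times[K]\times\{\mathrm{re},\mathrm{im}\}$.
Let $\Omega$ be this set together with an extra index $0$, and put $x_0=1$.
For $\omega\in\Omega^r$ write $x^\omega=x_{\omega_1}\cdots x_{\omega_r}$.
The group
\[
G=(\mathfrak S_q\wr\mathfrak S_n)\times\mathfrak S_K
\]
permutes the rows and columns of $V$, and hence acts on $\Omega$ with $0$ fixed.
Conjugation by the row permutations permutes $\FF$, so $f$ is invariant.
The perturbation $\sum_ix_i^4$ is invariant because $G$ permutes the variables.

Orbits on $\Omega^r$ are described as for classical codes~\cite{LPS}.
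An orbit is determined by three pieces of data:
\begin{itemize}
\item which entries are $0$, real, or imaginary;
\item the partition of the nonzero entries according to their index in $[K]$;
\item for each partition of the nonzero entries, the number of positions in $[n]$ at which the letters of their words induce that partition.
\end{itemize}
If $\beta_r$ is the $r$-th Bell number, there are thus at most $3^r\beta_r(n+1)^{\beta_r-1}$ orbits.
The size of an orbit is a multinomial coefficient times falling factorials of $q$ and $K$.
For fixed $r$, representatives and sizes of all orbits can be listed in polynomial time.

\subsection{Reduction of the program}

\begin{proposition}\label{prop:reduce}
The program $\SDP_\ell(\eps)$ is equivalent to one with $O(n^{\beta_{4\ell}-1})$ variables and one semidefinite constraint of size $O(n^{\beta_{4\ell}-1})$, with constants that depend only on $\ell$.
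Its coefficients are integers that can be computed in polynomial time.
The parameter $\eps$ occurs only in the linear constraints, as a factor of variables.
\end{proposition}

\begin{proof}
The feasible set is convex and $G$-invariant, so we may take $L$ to be invariant.
Then $L$ is given by one variable $L(x^\omega)$ for each orbit on $\Omega^{4\ell}$.
We identify the variables of tuples that differ by a reordering.

Write $f=\sum_{\omega\in\Omega^4}f_\omega x^\omega$ with a symmetric coefficient tensor.
This tensor is $G$-invariant, and $24f_\omega$ is an integer.
Each $f_\omega$ can be computed in polynomial time.
Indeed, the sum in Eq.~\eqref{eq:f} equals $\sum_E(K^2\|C_E\|^2-K|\tr C_E|^2)$, and the term~\eqref{eq:pure} equals
\[
D^2\Big(\sum_{E\in\FF}|\tr C_E|^2-\tbinom{n}{\delta-1}q^{1-\delta}|x|^4\Big)\,.
\]
So $\FF$ enters only through the numbers $\sum_{E\in\FF}E_{uw}E_{u'w'}$ with $u,w,u',w'\in[q]^n$.
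Such a number is the coefficient of $z^{\delta-1}$ in
\[
\prod_{k=1}^n\Big([u_k=w_k][u'_k=w'_k]+z\,[u_k=u'_k][w_k=w'_k]\Big)\,,
\]
where a bracket is $1$ if its condition holds and $0$ otherwise.

For an invariant function $\varphi$ on $\Omega^r\times\Omega^s$ and $\omega\in\Omega^r$, one has
\begin{equation}\label{eq:orbitsum}
\sum_{\omega'\in\Omega^s}\varphi(\omega,\omega')=\sum_O\frac{|O|}{|G\omega|}\,\varphi(O)\,,
\end{equation}
where $O$ runs over the orbits that project onto $G\omega$.
Eq.~\eqref{eq:stat} amounts to the constraints
\[
4\sum_{\omega'\in\Omega^3}f_{(i,\omega')}L(x^\omega x^{\omega'})+\eps L(x^\omega x_i^3)=0\,,
\]
one for each orbit of pairs $(i,\omega)\in(\Omega\setminus\{0\})\times\Omega^{4\ell-3}$.
Eq.~\eqref{eq:orbitsum} expands each of them in the orbit variables in polynomial time.
The same applies to Eq.~\eqref{eq:small}, written as $L(f)\leq K\eps L(1)$.

For Eq.~\eqref{eq:psd} we use the regular representation, following de Klerk, Pasechnik, and Schrijver~\cite{KPS}.
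The constraint is equivalent to $M\succeq0$ for the invariant matrix $M=(L(x^\omega x^{\omega'}))_{\omega,\omega'\in\Omega^{2\ell}}$.
Let $Z_1,\dots,Z_s$ be the $0/1$ matrices of the orbits on $\Omega^{2\ell}\times\Omega^{2\ell}$.
They span the real invariant matrices, and
\[
M\succeq0\quad\Longleftrightarrow\quad\big(\tr(Z_a^TMZ_b)\big)_{a,b=1}^s\succeq0\,.
\]
The implication from left to right is clear.
If $M$ has a negative eigenvalue, the projector $Z$ onto its eigenspace is invariant and has $\tr(Z^TMZ)<0$.
This gives the other implication.
Each $\tr(Z_a^TMZ_b)$ is the sum of an invariant function over $\Omega^{6\ell}$, so it too can be expanded in polynomial time.
\end{proof}

\subsection{Removing the parameter}\label{sec:param}

It remains to express ``for all sufficiently small $\eps$'' by a single program of polynomial size.
We use the fact that a short SDP can produce doubly exponentially small numbers by repeated squaring.
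This is familiar from Khachiyan's example (see Ref.~\cite{Ramana}) and from the work of Tarasov and Vyalyi~\cite{TV}.

\begin{lemma}\label{lem:chain}
Let $k\geq1$ and $\eps=2^{-2^k}$.
Real numbers $u,w$ satisfy $u\geq0$ and $w=\eps u$ if and only if there are $a_0,\dots,a_k,b_0,\dots,b_k$ with $2a_0=u$, $a_k=w$, $b_0=2w$, $b_k=u$, and
\[
\begin{pmatrix}a_{j+1}&a_j\\a_j&u\end{pmatrix}\succeq0\,,\qquad
\begin{pmatrix}b_{j+1}&b_j\\b_j&w\end{pmatrix}\succeq0\qquad\text{for }0\leq j<k\,.
\]
\end{lemma}

\begin{proof}
If $u\geq0$ and $w=\eps u$, take $a_j=2^{-2^j}u$ and $b_j=2^{2^j}w$.
Conversely, the blocks force $u,w\geq0$.
By induction they give $a_j\geq2^{-2^j}u$ and $b_j\geq2^{2^j}w$.
For $j=k$ this reads $w\geq\eps u$ and $u\geq w/\eps$.
\end{proof}

\begin{theorem}\label{thm:size}
Fix $\ell\geq1$.
Given $n,K,\delta,q$, one can compute in time polynomial in $n$, $\log q$, and $\log K$ an SDP with integer data that is feasible if and only if level $\ell$ is feasible.
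\end{theorem}

\begin{proof}
Start from the program of Proposition~\ref{prop:reduce}.
Let $b$ bound its number of variables, its matrix size, and the bit length of its coefficients.
Express the semidefinite constraint by equating the matrix to $U^TU$, where $U$ has at most $b^2$ new variables as entries.
This gives a system of degree two in $\eps$ and at most $b+b^2$ further variables.

By Theorem~\ref{thm:QE}, its solvability depends only on the signs of certain integer polynomials in $\eps$ with coefficients of bit length $2^{O(b^2)}$.
By Cauchy's root bound, there is an absolute constant $c$ such that, for $k=cb^2$, none of the nonzero ones has a root in $(0,2^{-2^k}]$.
Hence level $\ell$ is feasible if and only if the program is feasible at $\eps=2^{-2^k}$.

Now write each variable as $y=u-u'$.
Use Lemma~\ref{lem:chain} to impose $u,u'\geq0$, $w=\eps u$, and $w'=\eps u'$, and replace each occurrence of $\eps y$ by $w-w'$.
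This removes $\eps$ at the cost of $O(b^3)$ blocks of size two.
\end{proof}

\section{A lower bound on the level}\label{sec:lower}

We return to general lists of errors, with the defect~\eqref{eq:f} and no purity requirement.

\begin{theorem}\label{thm:lower}
Let $K\geq2$ and $D=Km$.
There is a list $\FF$ of integer $D\times D$ matrices with no code of dimension $K$, for which $\SDP_\ell(\eps)$ is feasible for all $\eps>0$ and all $\ell\leq(m-2)/4$.
\end{theorem}

\begin{proof}
Let $r$ be the largest odd number with $r\leq m$.
Let $\mathcal H$ consist of the $m\times m$ matrices
\[
\kb ii-\kb jj\,,\quad\kb ij-\kb ji\quad(i,j\leq r)\,,\qquad\sum_{i,j\leq r}\kb ij\,,\qquad\kb ii\quad(i>r)\,.
\]
On $\C^K\ot\C^m$, let $\FF$ consist of all $\one\ot\kb ij$ with $i,j\in[m]$, and all $\kb11\ot H$ with $H\in\mathcal H$.

Suppose that $V=\sum_iV_i\ot|i\rangle$ is a code, with $K\times K$ blocks $V_i$.
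The errors of the first kind make every $V_i^\dag V_j$ a multiple of the identity.
Some block is nonzero and thus a multiple of a unitary $U$.
It follows that $V_i=\psi_iU$ for all $i$, with a unit vector $\psi\in\C^m$.
Then
\[
V^\dag(\kb11\ot H)V=(\psi^\dag H\psi)\,U^\dag\kb11U\,.
\]
Since $K\geq2$, this is a multiple of the identity only if $\psi^\dag H\psi=0$.
So $\psi_i=0$ for $i>r$, and $(\psi_1,\dots,\psi_r)$ is a nonzero multiple of a vector of signs with sum zero.
This is impossible for odd $r$.

Now let $4\ell\leq m-2$, so that $4\ell\leq r-1$, and take $\Lambda$ from Theorem~\ref{thm:GL}.
Substitute
\[
V=t\,\one\ot\sum_{k\leq r}y_k|k\rangle\,,\qquad t^2=\frac4{4r+\eps}\,.
\]
This makes $x=x(y)$ a linear function of $y$.
Put $L(p)=\Lambda(p(x(y)))$.
Then $L(1)=1$ and $M_{2\ell}(L)\succeq0$.

We compute modulo the polynomials $y_k^2-1$ and $\sum_ky_k$; none of the following reductions raises the degree.
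For errors of the first kind, $C_E$ is a multiple of the identity.
For errors of the second kind, $C_E\equiv0$.
So the sum over $\FF$ in Eq.~\eqref{eq:f} is congruent to zero, and so are its first derivatives with respect to the $x_i$.

The gradient of $\|V^\dag V-\one\|^2$ consists of the real and imaginary parts of $4V(V^\dag V-\one)$, and $V^\dag V\equiv rt^2\one$.
Each $x_i$ is either $0$ or some $ty_k$, so $x_i^3\equiv t^2x_i$.
Altogether,
\[
g_i\equiv\big(4(rt^2-1)+\eps t^2\big)x_i=0\,,\qquad
f\equiv K(rt^2-1)^2=\frac{K\eps^2}{(4r+\eps)^2}\leq K\eps\,.
\]
Thus $L$ satisfies Eqs.~\eqref{eq:stat} and~\eqref{eq:small}.
\end{proof}

For example, consider one logical qubit in $n$ physical qubits.
By Theorems~\ref{thm:exact} and~\ref{thm:lower}, the least level of our hierarchy that is exact for every list of errors lies between $2^{n-3}$ and $2^{n+2}+1$, for $n\geq3$.

\section{Discussion}

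Stationarity constraints turn the asymptotic completeness theorem of Ref.~\cite{MNH} into a statement about one explicit level.
The resulting hierarchy covers every local dimension.
For qubits it is at least as strong as the original one at each level, and its fixed levels have size polynomial in the block length.

The exponents in Theorem~\ref{thm:size} are large, and small values of $\eps$ make the programs ill-conditioned.
For computations, the relaxation of size $O(n^4)$ in Refs.~\cite{MNH,MH} remains the practical choice.
Also, the existence of a code was already decidable by the algorithms of real algebraic geometry~\cite{BPR}.
What Theorem~\ref{thm:exact} adds is that a sequence of convex relaxations, which starts from the known coding bounds, reaches the answer after at most $2Kq^n+1$ levels.

Several questions remain.
\begin{itemize}
\item Is the unmodified hierarchy of Ref.~\cite{MNH} exact at a level polynomial in $2^n$?
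\item Can a lower bound like Theorem~\ref{thm:lower} be proved for errors defined by a minimum distance?
\item When $K$ grows with $D$, is the factor $K$ in the level $2KD+1$ necessary?
\end{itemize}

\subsection{Related work}

Yu, Simnacher, Wyderka, Nguyen, and Gühne~\cite{YSWNG} gave a complete hierarchy for the pure state marginal problem, which covers quantum codes in every local dimension.
Berta, Borderi, Fawzi, and Scholz~\cite{BBFS} gave a convergent hierarchy for approximate error correction.
See Refs.~\cite{KZ,TT} for recent work on the convergence of hierarchies for channel coding problems.
As far as we know, none of these works provides a level that decides the existence of an exact code.
For classical linear codes, Coregliano, Jeronimo, and Jones~\cite{CJJ} proved exactness of linear programming hierarchies at level $n$.

Gradient equations were used to obtain finite convergence in polynomial optimization by Jibetean and Laurent~\cite{JL} and by Nie, Demmel, and Sturmfels~\cite{NDS}.
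Harrow, Natarajan, and Wu~\cite{HNW} added optimality conditions to the hierarchy for entanglement testing with the same aim.
Refs.~\cite{HJ,JL} are closest to Section~\ref{sec:exact}.
They perturb by a sum of powers of higher degree than the objective, and Lemma~\ref{lem:flat} is a version of their argument for a perturbation of the same degree.
Our contribution is to obtain from this an exact criterion for quantum codes, and to show that it is compatible with the existing coding bounds and with symmetry reduction.

\end{document}
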